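# High-dimensional Linear Discriminant Analysis with Missing Data: The Exact Minimax Error at the Critical Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the limit of the minimax misclassification error of two-class sparse Gaussian discriminant analysis with incomplete data, for an unknown and arbitrary covariance matrix. The discriminant direction has at most $s$ nonzero entries out of $p$, the signal-to-noise ratio is fixed, and each class has $n$ observations. We assume $s\log(p/s)/n\to\tau\in(0,\infty)$, $p/s\to\infty$ and $\log p=o(\sqrt n)$. The limit is an explicit variational formula in which the missing rate $\epsilon$ enters through $c=\lim\epsilon s$. It covers independently missing entries, with a complete or an incomplete test point, and worst-case missingness patterns that do not depend on the data.

With a complete test point, independent missingness leaves the limit unchanged when $c\le1$. For $c>1$, the error exponent at large signal-to-noise ratio is that of a complete sample smaller by the factor $e^{c-1}/c$. Under worst-case patterns, no classifier asymptotically beats random guessing once $c\ge1$. The main tool is a repair lemma for sparse linear scores. The classifier attaining the limit is randomized, takes exponential time, and uses $s$, $\epsilon$ and the signal-to-noise ratio.

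## 1 Introduction

Let $Y$ be a uniform random sign, and let $X$ have law $N_p(\mu_1,\Sigma)$ given $Y=-1$ and $N_p(\mu_2,\Sigma)$ given $Y=1$. Write $\delta=\mu_2-\mu_1$, $\beta=\Sigma^{-1}\delta$ and $\Delta^2=\delta^\top\Sigma^{-1}\delta$. Fisher's rule thresholds $\beta^\top X$ and has the smallest possible error, $\Phi(-\Delta/2)$. When $\beta$ is sparse, this rule can be learned from far fewer than $p$ observations (Cai and Liu, 2011; Mai et al., 2012).

Cai and Zhang (2019) asked what the optimal error is for a general Gaussian distribution, and how it changes when entries of the training data are missing. They assume that the eigenvalues of $\Sigma$ are bounded away from zero and infinity and that $s\log p=o(n)$. For fixed $\Delta$ they obtain the minimax rate $s\log p/n$ for the excess error. When each entry is missing independently with probability $\epsilon$, their upper bound holds with $n(1-\epsilon)^2$ in place of $n$.

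The related theory of sparse regression with missing covariates also gives rates up to constants under eigenvalue conditions (Loh and Wainwright, 2012; Wang et al., 2019; Risebrow and Berrett, 2026). Reyero Lobo et al. (2024) give upper bounds for discriminant analysis with an incomplete test point and known $\Sigma$. For regression with complete data, Verzelen (2012) identified a change of regime at $n\asymp s\log(p/s)$. For isotropic designs, Reeves et al. (2019) found a sharp recovery threshold and Guo et al. (2024) found the minimax constant. We know of no earlier determination of the minimax error of sparse discriminant analysis with incomplete data and unrestricted covariance.

We find this error in the regime $n\asymp s\log(p/s)$. There, an unspecified constant can be the difference between an accurate classifier and a useless one. The parameter space is
$$
\mathcal G(s,\Delta)=\{\theta=(\mu_1,\mu_2,\Sigma):\ \Sigma\succ0,\ \|\beta\|_0\le s,\ \delta^\top\Sigma^{-1}\delta=\Delta^2\}.
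$$
There are $n$ independent observations from each class. Their entries are deleted, independently of their values, by one of two mechanisms.

- **MUCR** (missing uniformly and completely at random). Each entry is deleted independently with probability $\epsilon$.
- **MCR** (missing completely at random). The deleted entries form an arbitrary fixed array in which each variable is missing from at most $\epsilon n$ observations of each class.

We consider three versions of the minimax error $\inf_{\hat C}\sup_{\theta\in\mathcal G(s,\Delta)}\mathbb P_\theta(\hat C\ne Y)$. The probability covers the training data, the test point and any randomization of $\hat C$.

- $\mathcal R_1$: MUCR training data and a complete test point.
- $\mathcal R_2$: MUCR training data and a test point subject to the same mechanism.
- $\mathcal R_3$: MCR training data and a complete test point, with the supremum also taken over the array.

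**Assumption 1.** $\Delta>0$ is fixed and, as $n\to\infty$,
$$
p/s\to\infty,\qquad \log p=o(\sqrt n),\qquad \frac{s\log(p/s)}n\to\tau\in(0,\infty),\qquad \epsilon s\to c\in[0,\infty].
$$

For $h\ge0$, $\rho\in(0,1]$ and $t\ge0$, define
$$
G_{h,\rho}(t)=t^2+\max_{\substack{x,y\ge0\\ x+\rho y\le h}}\Big(\sqrt{e^{x+y}-e^{y}}+t\sqrt{e^y-1}\Big)^2, \tag{1}
$$
$$
t_\Delta(h,\rho)=\min\{t\ge0:G_{h,\rho}(t)\ge\Delta^2/4\},\qquad \mathcal E(h,\rho)=\Phi\big(-t_\Delta(h,\rho)\big).
$$

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *If $c<\infty$, then*
$$\mathcal R_1\to\mathcal L_1:=\max_{0\le\alpha\le1}\mathcal E\big((1-\alpha)\tau,e^{-c\alpha}\big).$$
2. *If $c<\infty$, then*
$$\mathcal R_2\to\mathcal L_2:=\max_{0\le\alpha\le1}\Big\{e^{-c\alpha}\,\mathcal E\big((1-\alpha)\tau,e^{-c\alpha}\big)+\frac{1-e^{-c\alpha}}2\Big\}.$$
3. *If $c<1$, then $\mathcal R_3\to\mathcal L_3:=\mathcal E(\tau,1-c)$.*

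*In all remaining cases, $\mathcal R_j\to\mathcal L_j:=1/2$.*

The relevant measure of missingness is therefore the expected number $c$ of relevant variables that an observation lacks. We show in Section 3.3 that $\mathcal L_1$ equals its complete-data value for all $c\le1$. At $c=1$, about 63% of the observations lack a relevant variable, and losing one variable can erase almost all that an observation says about its label. The minimax error is nevertheless unchanged. At the same missing rate, a worst-case array makes learning impossible.

The formula reflects a decomposition of the discriminant score into two parts. One part is easy to find but may be destroyed by a missing entry. The other is hard to find, but can be approximately reconstructed from almost every incomplete observation. Lemma 1 shows that such a decomposition exists for every $\Sigma$ and can be computed without estimating $\Sigma$. In (1), $\rho$ is the fraction of observations in which the first part survives, and $nh$ is the entropy of the second.

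Section 2 states the repair lemma and constructs the classifier. Section 3 gives the upper and lower bounds that make up Theorem 1, and their consequences. Section 4 contains all proofs.

## 2 Methodology

### 2.1 Notation and definitions

Put $d=\Delta/2$, and let $\mathcal T$ be the family of subsets of $[p]$ of size $s$. Assumption 1 implies $s\to\infty$, $s=o(n)$ and $\log|\mathcal T|=(\tau+o(1))n$. An observation is called a *row*, and the set $D\subset[p]$ of its missing coordinates is its *pattern*. Under MUCR, $Q$ denotes the law of a pattern. Under MCR, it denotes the empirical law of the $2n$ patterns. In both cases $Q(j\in D)\le\epsilon$ for every $j$.

A *score* is an affine function $f(x)=a+u^\top x$. We write $\operatorname{supp}f=\operatorname{supp}u$, $f|_D=u_D$ and $\|f\|^2=\mathbb E_\theta f(X)^2$. A *feature* is a score evaluated at $X$, plus independent Gaussian noise.

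Let $\operatorname{res}(U\mid V)$ be the mean squared error of the best affine predictor of $U$ from $V$. For a vector $V$ of features, let $d(V)$ be half the Mahalanobis distance between its two class means. Then $d(V)\le d$, the best affine classifier based on $V$ has error $\Phi(-d(V))$, and the Sherman–Morrison formula gives
$$
\operatorname{res}(Y\mid V)=\frac1{1+d(V)^2}. \tag{2}
$$
The best affine predictor $f^*$ of $Y$ from $X$ has slope proportional to $\beta$. We fix $T^*\in\mathcal T$ containing its support.

The function (1) is jointly continuous, and $G_{h,\rho}(t)-t^2$ is nondecreasing in $t$. Hence $t_\Delta(h,\rho)$ is jointly continuous in $(\Delta,h,\rho)$. Also, $\mathcal E$ is nondecreasing in $h$ and nonincreasing in $\rho$.

### 2.2 Repairing sparse scores

Without eigenvalue conditions, a score of norm one can have arbitrarily large coefficients. Imputing a single missing coordinate can then cause an arbitrarily large error. Suitable *differences* of scores behave much better.

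**Lemma 1 (Repair lemma).** *For every $c_1>0$ and $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $1\le s<p$, and let $Q$ be any law on subsets of $[p]$ with $Q(j\in D)\le c_1/s$ for all $j$. Let $(f_T)_{T\in\mathcal T}$ be any scores with $\operatorname{supp}f_T\subset T$. From $Q$ and $(f_T)$ alone, one can construct:*

- *a partition of $\mathcal T$ into at most $\exp(C\log^2p)$ clusters;*
- *for each cluster $\mathcal H$, an anchor $w\in\{f_T:T\in\mathcal T\}$;*
- *for each $T\in\mathcal H$, a randomized map from patterns $D$ to scores $\tilde z_T^D$ with $\operatorname{supp}\tilde z_T^D\cap D=\emptyset$.*

*With $z_T=f_T-w$, every Hilbert norm such that $\max_T\|f_T\|\le A$ satisfies*
$$
\|\tilde z_T^D\|\le5A\quad\text{always},\qquad \mathbb E_{D\sim Q}\|\tilde z^D_T-z_T\|\le\gamma A\quad\text{for every }T. \tag{3}
$$

The expectation in (3) includes the randomness of the map. Under Assumption 1 there are $e^{o(n)}$ clusters, few enough to choose among on a small validation sample.

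### 2.3 The classifier

Assume $c<\infty$ under MUCR and $c<1$ under MCR. Put $\rho_0=e^{-c}/2$ and $\rho_0=(1-c)/2$, respectively, and fix $\eta\in(0,\rho_0/4)$. The constants $J,A,K,\kappa,\gamma$ below depend only on $(\eta,\tau,c,\Delta)$ and are chosen in Section 4.2. Set
$$
n_0=\lfloor\rho_0\eta n\rfloor,\qquad m=\lfloor(1-3\eta)n/K\rfloor,\qquad b=\lceil\kappa n\rceil,\qquad B=\log(1+4A^2/\eta^2).
$$
Split each class at random into a pilot part and a validation part of $\lfloor\eta n\rfloor$ rows each, and a main part. Whenever rows are selected from a part, we take the first eligible ones.

**Step 1 (Pilot scores).** For each $T\in\mathcal T$, take $n_0$ pilot rows per class in which $T$ is fully observed. Let $f_T$ be the least squares fit of $Y$ on $(1,X_T)$ in these rows. If there are too few such rows, put $f_T=0$.

**Step 2 (Clusters and features).** Apply Lemma 1 with $c_1=c+1$. In each cluster $\mathcal H$, choose $J$ *donors* $U_1,\dots,U_J\in\mathcal H$, with repetition allowed, to maximize
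$$
q_{\mathcal H}=Q(D\cap U_l=\emptyset\text{ for some }l).
$$
A row is *anchored* if one of the donors is fully observed in it. With $U$ the first such donor, put $\tilde w^D=f_U-\tilde z_U^D$, so that $\tilde w^D-w=z_U-\tilde z_U^D$. Set $\rho=\min\{q_{\mathcal H},1-\eta\}$ under MUCR and $\rho=1-c-3\eta$ under MCR.

Attach independent $N(0,\eta^2)$ variables $\nu_0,\dots,\nu_K$ to each row. Its *ideal* features are
$$
W=w(X)+\nu_0,\qquad Z_{T,k}=z_T(X)+\nu_k.
$$
Its *repaired* features use $\tilde w^D$ and $\tilde z_T^D$ instead, with independent repair randomness in different rows. The repaired $Z_{T,k}$ can be computed in every row, and the repaired $W$ in every anchored row.

**Step 3 (Sequential selection in each cluster).** From the main part, form $K$ *anchored groups*, each with $\lfloor\rho m\rfloor$ anchored rows per class. From the remaining rows, form $K$ *plain groups*, each with $m-\lfloor\rho m\rfloor$ rows per class. Discard the cluster if this is impossible, or if either class has fewer than $n_0$ anchored validation rows.

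Let $V_0$ be empty and let $\pi_0$ be uniform on $\mathcal H$. Stage $k=1,\dots,K$ uses the $k$th group of each type. For $T\in\mathcal H$, consider the regressions of $Z_{T,k}$ on
$$
R_0=(1,V_{k-1})\qquad\text{and on}\qquad R_1=\begin{cases}(1,V_{k-1},Y)&\text{in the plain group},\\(1,V_{k-1},Y,W)&\text{in the anchored group}.\end{cases}
$$
Let $\mathrm{RSS}_0(I)$ and $\mathrm{RSS}_1(I)$ be their residual sums of squares on a set $I$ of rows, computed from repaired features. A group of $N$ rows gives the statistic
$$
S=\frac{(1-\eta)N}2\,\min\Big\{B,\ \min_{|I|=N-b}\log\frac{\mathrm{RSS}_0(I)}{\mathrm{RSS}_1(I)}\Big\}, \tag{4}
$$
where $I$ ranges over subsets of the group. Let $S_k(T)$ be the sum of (4) over the two groups, and put
$$
\Lambda_k=\sum_{T\in\mathcal H}\pi_{k-1}(T)e^{S_k(T)},\qquad \pi_k(T)=\pi_{k-1}(T)e^{S_k(T)}/\Lambda_k.
$$
Draw $T_k\sim\pi_k$ and set $V_k=(V_{k-1},Z_{T_k,k})$.

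**Step 4 (Construction of the rule).** For each retained cluster, take $n_0$ anchored validation rows per class. Find the affine classifier in the repaired $(V_K,W)$ with the smallest empirical error $\hat e_{\mathcal H}$ on them.

- For a complete test point, choose the cluster minimizing $\hat e_{\mathcal H}$ and apply its classifier to the ideal features.
- For an incomplete test point, choose the cluster maximizing $q_{\mathcal H}(1/2-\hat e_{\mathcal H})$. Apply its classifier to the repaired features if the test point is anchored, and toss a coin otherwise.

If no cluster is retained, toss a coin. Call the resulting rule $\hat C_\eta$.

**Remark 1.** The statistic (4) is a trimmed form of the test for additional information of Rao (1948). Sequential exponential weighting is a standard way to turn entropy into a risk bound (Yang and Barron, 1999). Here the weights select features, and each selected feature is partialled out at all later stages. Thus many correlated candidates cannot be rewarded repeatedly for the same information.

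## 3 Theoretical properties

### 3.1 Analysis of the classifier

**Theorem 2.** *Suppose Assumption 1 holds. In setting $j\in\{1,2\}$ with $c<\infty$, and in setting $j=3$ with $c<1$,*
$$
\limsup_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup\ \mathbb P_\theta(\hat C_\eta\ne Y)\le\mathcal L_j,
$$
*where the supremum is the one defining $\mathcal R_j$.*

### 3.2 Minimax lower bounds

**Theorem 3.** *Under Assumption 1, $\liminf_n\mathcal R_j\ge\mathcal L_j$ for $j=1,2,3$ and every $c\in[0,\infty]$.*

Since a coin toss has error $1/2$, Theorems 2 and 3 prove Theorem 1.

### 3.3 Phase transitions

Define $\psi_1=1$ for $c\le1$, $\psi_1=e^{c-1}/c$ for $1<c<\infty$, and $\psi_3=1/(1-c)$ for $c<1$.

**Corollary 1.** *For every $c\le1$,*
$$
\mathcal L_1=\mathcal E(\tau,1)=\Phi\Big(-\sqrt{\big((1+\Delta^2/4)e^{-\tau}-1\big)_+}\Big).
$$
*For $j\in\{1,3\}$, whenever $\psi_j$ is defined, $\mathcal L_j=\Phi(-t_j)$ with $t_j\ge0$ and*
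$$
(1+\Delta^2/4)e^{-\psi_j\tau}-1\ \le\ t_j^2\ \le\ (\Delta^2/4)e^{-\psi_j\tau}.
$$
*Hence $-\log\mathcal L_j\sim e^{-\psi_j\tau}\Delta^2/8$ as $\Delta\to\infty$. In particular, $\mathcal L_1$ equals its complete-data value for all $\Delta$ if and only if $c\le1$.*

For example, let $\Delta=4$ and $\tau=1/4$. Fisher's rule has error 2.3%. The limit $\mathcal L_1$ is 4.4% for every $c\le1$, and exceeds 30% at $c=5$.

The next result shows how ill-conditioned $\Sigma$ must be for these effects to appear.

**Proposition 1.** *Suppose Assumption 1 holds with $c<\infty$. Restrict $\mathcal G(s,\Delta)$ by $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le M_n$, where $M_n\to\infty$. If $M_n/s\to\infty$, the limits of $\mathcal R_1$ and $\mathcal R_2$ are still $\mathcal L_1$ and $\mathcal L_2$. If $M_n/s\to0$, both limits are $\mathcal E(\tau,1)$.*

**Remark 2.** These results concern the limiting error for $\tau>0$. They do not give rates for the excess error when $\tau=0$, and they make no claim about polynomial-time classifiers.

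## 4 Proofs

### 4.1 Proof of Lemma 1

The third part of this proof uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Put $\zeta=\gamma/6$ and $\ell=\lceil\zeta^{-2}\rceil$. Let $\mathcal K$ be the convex hull of $\{\pm f_T:T\in\mathcal T\}$.

*Tags.* For $E\subset D$, the set
$$
\mathcal K_{D,E}=\{f|_D:\ f\in\mathcal K,\ \operatorname{supp}f\cap D\subset E\}
$$
is compact, convex and symmetric, and has dimension at most $|E|$. By the volume bound, it is covered by at most $(1+4/\zeta)^{|E|}$ translates of $(\zeta/2)\mathcal K_{D,E}$. The *tag* $\xi_D(T)$ consists of the set $E=T\cap D$ and the index of the first translate containing $f_T|_D$. Thus
$$
\xi_D(T)=\xi_D(T')\quad\Longrightarrow\quad(f_T-f_{T'})|_D\in\zeta\,\mathcal K|_D. \tag{5}
$$
If $T$ is random and independent of $D\sim Q$, then $\mathbb E|T\cap D|\le c_1$. Describing $|T\cap D|$ first and then the tag bounds the Shannon entropy:
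$$
H(\xi_D(T)\mid D)\le\log(s+1)+c_1\log\{p(1+4/\zeta)\}\le H_0:=(1+c_1)\log\{p(1+4/\zeta)\}. \tag{6}
$$

*Compatible pairs can be repaired.* Fix $T,T'$ and patterns $D_1,\dots,D_\ell$. A *witness* for $\omega\in\{\pm1\}^\ell$ is a set $T^\omega\in\mathcal T$ such that, for every $i$,
$$
\xi_{D_i}(T^\omega)=\begin{cases}\xi_{D_i}(T)&\text{if }\omega_i=1,\\ \xi_{D_i}(T')&\text{if }\omega_i=-1.\end{cases}
$$
Call $(T,T')$ *compatible* if, for independent $D_i\sim Q$, all $2^\ell$ witnesses exist with probability at least $1-\zeta$.

Let $(T,T')$ be compatible and $z=f_T-f_{T'}$. Given $D$, draw $i_0$ uniformly from $[\ell]$, set $D_{i_0}=D$, and draw the other $D_i$ independently from $Q$. If some witness does not exist, output $\tilde z^D=0$. Otherwise choose the witnesses by a fixed rule that does not use $i_0$, and put
$$
u_i=2^{1-\ell}\sum_\omega\omega_if_{T^\omega}.
$$
This is the average of $f_{T^\omega}$ over $\omega_i=1$ minus its average over $\omega_i=-1$. By (5), there is $r_i\in2\zeta\mathcal K$ with $(z-u_i-r_i)|_{D_i}=0$. Output $\tilde z^D=z-u_{i_0}-r_{i_0}$, whose support avoids $D$.

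For any Hilbert norm as in the lemma, Bessel's inequality on $\{\pm1\}^\ell$ gives $\sum_i\|u_i\|^2\le4A^2$. In particular $\|\tilde z^D\|\le5A$. When $D\sim Q$, the index $i_0$ is independent of $(D_1,\dots,D_\ell)$. Therefore
$$
\mathbb E\|\tilde z^D-z\|\le2\zeta A+2A/\sqrt\ell+2\zeta A\le\gamma A.
$$

*Compatible pairs are abundant.* Let $\mathcal F\subset\mathcal T$ be nonempty, and let $T$ be uniform on $\mathcal F$. Let $R$ be the smallest positive integer with $3\cdot2^\ell\sqrt{\ell H_0/(2R)}\le\zeta/4$, so that $R=O(\log p)$. Draw $\mathbf D=(D_1,\dots,D_{\ell R+1})$ independently from $Q$, and put
$$
\xi_i=\xi_{D_i}(T),\qquad a_r=H(\xi_{r+1}\mid\xi_1,\dots,\xi_r,\mathbf D).
$$
By exchangeability and (6), $a_r$ is nonincreasing and lies in $[0,H_0]$. So some $r\le\ell(R-1)$ has $a_r-a_{r+\ell}\le H_0/R$.

Given $(\xi_1,\dots,\xi_r,\mathbf D)$, the set $T$ is uniform on the cell $\mathcal C\subset\mathcal F$ of sets that share these $r$ tags. Let $P$ be the conditional law of $(\xi_{r+1},\dots,\xi_{r+\ell})$, and let $P^\otimes$ be the product of its marginals. The chain rule gives
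$$
\mathbb E\,\mathrm{KL}(P\|P^\otimes)=\ell a_r-\sum_{i=0}^{\ell-1}a_{r+i}\le\ell H_0/R.
$$
Draw $T'$ uniformly from $\mathcal C$, conditionally independently of $T$. For fixed $\omega$, form the string that takes its $i$th entry from $\xi_{D_{r+i}}(T)$ or $\xi_{D_{r+i}}(T')$ according to $\omega_i$. Its conditional law is within $2\,\mathrm{TV}(P,P^\otimes)$ of $P^\otimes$, hence within $3\,\mathrm{TV}(P,P^\otimes)$ of $P$. Every string in the support of $P$ has a witness. By Pinsker's inequality and the choice of $R$, some witness is missing with probability at most $\zeta/4$.

The pair $(T,T')$ is independent of $D_{r+1},\dots,D_{r+\ell}$. By Markov's inequality, it is compatible with probability at least $3/4$. Also $\mathbb E\log(|\mathcal F|/|\mathcal C|)\le\ell RH_0$, so $|\mathcal C|\ge e^{-4\ell RH_0}|\mathcal F|$ with probability at least $3/4$. Both events hold with probability at least $1/2$. Hence some $T'$ is compatible with at least $\frac12e^{-4\ell RH_0}|\mathcal F|$ members of $\mathcal F$.

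Make these members a cluster with anchor $f_{T'}$, remove them from $\mathcal F$, and repeat, starting from $\mathcal F=\mathcal T$. Since $\log|\mathcal T|\le p$, the process ends after at most $2pe^{4\ell RH_0}+1\le\exp(C\log^2p)$ rounds. ∎

### 4.2 Proof of Theorem 2

All probability statements in this section are uniform in $\theta$ and in the MCR array.

#### 4.2.1 Auxiliary lemmas

**Lemma 2.** *There is a constant $A=A(\eta,\tau,c)$ such that, with probability tending to one, $\max_T\|f_T\|\le A$ and $\|f_{T^*}-f^*\|\le\eta$.*

*Proof.* Condition on the split and the patterns, and fix $T$ with enough complete pilot rows. Write $X_T=(\mu_1+\mu_2)_T/2+Y\delta_T/2+\Sigma_{TT}^{1/2}g$ with $g\sim N_s(0,I)$. A function $f=a_0+a_1Y+u^\top g$ has squared population norm $a_0^2+a_1^2+|u|^2$. Its squared empirical norm on the $2n_0$ rows is
$$
\|f\|_n^2=\tfrac12\sum_{y=\pm1}(a_0+a_1y+u^\top\bar g_y)^2+u^\top\hat Su.
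$$
Here $2n_0\hat S$ is a standard Wishart matrix with $N=2n_0-2$ degrees of freedom, and $n_0|\bar g_y|^2\sim\chi^2_s$.

Proposition 10.4 of Halko et al. (2011) implies that an $N\times s$ standard Gaussian matrix with $N\ge2s\ge8$ satisfies $\mathbb P\{\sigma_{\min}\le z\sqrt N/(2e)\}\le z^{N/2}$ for $z\in(0,1]$. Combine this with a chi-square tail bound. For a large constant $A_0\ge1$, we get $\lambda_{\min}(\hat S)\ge1/A_0$ and $|\bar g_{\pm1}|^2\le A_0$, except with probability $e^{-2\tau n}$. Least squares gives $\|f_T\|_n\le1$, so on this event $\|f_T\|\le2+2A_0$. A union bound over $\mathcal T$ proves the first claim.

In each class, the fraction of pilot rows in which $T^*$ is fully observed is at least $2\rho_0-o_P(1)$. Thus $T^*$ has enough rows with probability tending to one. Since $s=o(n)$, the empirical Gram matrix of $(1,Y,g)$ for $T^*$ tends to the identity in operator norm. Therefore $\|Y-f_{T^*}\|^2\le(1+o_P(1))\|Y-f^*\|^2$, and Pythagoras' theorem gives the second claim. ∎

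The next lemma uses the spreadness argument of Alweiss et al. (2021).

**Lemma 3.** *Under MUCR there is a constant $J=J(\eta,c)$ such that, for large $n$, every nonempty $\mathcal H\subset\mathcal T$ has some $\alpha\in[0,1]$ with*
$$
n^{-1}\log|\mathcal H|\le(1-\alpha)\tau+\eta,\qquad q_{\mathcal H}\ge e^{-c\alpha}-\eta.
$$

*Proof.* Let $\mathcal H(F)=\{T\in\mathcal H:T\supset F\}$. For a constant $R>1$, choose $F$ maximizing $R^{|F|}|\mathcal H(F)|$, and put $\alpha=|F|/s$. Then
$$
\log|\mathcal H|\le s\log R+\log\binom p{s-|F|}\le(1-\alpha)s\log(p/s)+s(1+\log R),
$$
which gives the first inequality.

By maximality, each $j\notin F$ belongs to at most a fraction $1/R$ of $\mathcal H(F)$. So $J$ independent uniform members of $\mathcal H(F)$ have, in expectation, at most $J^2s/R$ coordinates outside $F$ that belong to two or more of them. Fix members $U_1,\dots,U_J$ meeting this bound, and add those coordinates to $F$ to form $F'$. The sets $U_l\setminus F'$ are disjoint, so
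$$
q_{\mathcal H}\ge(1-\epsilon)^{\alpha s+J^2s/R}\big[1-\{1-(1-\epsilon)^s\}^J\big].
$$
Since $(1-\epsilon)^s\to e^{-c}$, it suffices to take $J$ large and then $R$ large. ∎

**Lemma 4.** *Let $Z,R_0,R_1$ be ideal variables as in Step 3, and let $R_1$ have $q$ components. Put $u=\log\{\operatorname{res}(Z\mid R_0)/\operatorname{res}(Z\mid R_1)\}$. Take $N\ge2q+4$ independent rows with fixed labels, both labels being present. Then, for $1\le a\le(N-q-1)/2$,*
$$
\mathbb E(\mathrm{RSS}_0/\mathrm{RSS}_1)^a\le2N\exp(a\eta+17au/\eta).
$$

*Proof.* Let $L_i$ be the population projection of $Z$ on $R_i$. Since $R_1$ contains $Y$, we have $Z=L_1+\sigma g$ with $g$ standard normal and independent of $R_1$. Moreover $L_1-L_0=e_1Y+e_2g'$, where $g'$ is standard normal and independent of $Y$, and $e_1^2+e_2^2=\sigma^2(e^u-1)$. By the Cauchy–Schwarz inequality, the sum $\Gamma$ of $(L_1-L_0)^2/\sigma^2$ over the rows satisfies $\Gamma\le(e^u-1)(N+\chi'')$ with $\chi''\sim\chi^2_N$.

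Let $P_i$ be the sample projection on $R_i$, and let $q'\in\{1,2\}$ be the number of added regressors. Then $\chi=|(I-P_1)g|^2\sim\chi^2_{N-q}$ and $\chi'=|(P_1-P_0)g|^2\sim\chi^2_{q'}$ are independent of each other and of $\Gamma$. We have $\mathrm{RSS}_1=\sigma^2\chi$ and $\mathrm{RSS}_0-\mathrm{RSS}_1\le(1+\eta)\sigma^2(\chi'+\Gamma/\eta)$. Hence
$$
\frac{\mathrm{RSS}_0}{\mathrm{RSS}_1}\le(1+\eta)\cdot\frac{\chi+\chi'}{\chi}\cdot\Big(1+\frac{\Gamma}{\eta(\chi+\chi')}\Big).
$$
The two random factors are independent, by the independence of a beta variable and the corresponding gamma sum.

Put $a_*=(N-q-1)/2\ge N/4$. The $a_*$th moment of the first factor is $\mathrm{Beta}(\frac12,\frac{q'}2)/\mathrm{Beta}(\frac{N-q}2,\frac{q'}2)\le2N$. The formulas for chi-square moments give
$$
\|N+\chi''\|_{L^{a_*}}\le3N,\qquad\|(\chi+\chi')^{-1}\|_{L^{a_*}}\le\frac e{2a_*}\le\frac{2e}N.
$$
So the $L^a$ norm of the second factor is at most $1+17(e^u-1)/\eta\le e^{17u/\eta}$. ∎

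**Lemma 5.** *Let $V,W,Z$ be features with independent nondegenerate noises, where $W$ and $Z$ are scalar. Put*
$$
x=\log\frac{\operatorname{res}(Z\mid V)}{\operatorname{res}(Z\mid V,Y)},\qquad y=\log\frac{\operatorname{res}(Z\mid V,Y)}{\operatorname{res}(Z\mid V,Y,W)}. \tag{7}
$$
*If $x+\rho y\le h$, then $d(V,W,Z)^2\le G_{h,\rho}(d(V,W))$.*

*Proof.* Write $G=G_{h,\rho}$. We first show that $(1+G(t))/(1+t^2)$ is nondecreasing. The point $(\sqrt{e^{x+y}-e^y},\sqrt{e^y-1})$ has squared length $e^{x+y}-1$. Let $\varphi$ be its polar angle and let $t=\tan\phi$. Then
$$
\frac{1+G(t)}{1+t^2}=1+\max\,(e^{x+y}-1)\cos^2(\varphi-\phi),
$$
with the maximum over the pairs allowed in (1). Increasing $\varphi$ at fixed length increases $y$ at fixed $x+y$. This preserves the constraint because $\rho\le1$. When $\phi$ increases to $\phi'$, replace $\varphi$ by $\varphi'=\min\{\varphi+\phi'-\phi,\pi/2\}$. Then $|\varphi'-\phi'|\le|\varphi-\phi|$, which proves the monotonicity.

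Now take the residuals of $Y,W,Z$ after projection on $(1,V)$. Up to scalar multiples and in a suitable orthonormal basis, they are $(1,0,0)$, $(t,1,0)$ and $(r_1,r_2,r_3)$, where $t\ge0$ and
$$
r_1^2=1-e^{-x},\qquad r_2^2=e^{-x}-e^{-x-y},\qquad r_3^2=e^{-x-y}. \tag{8}
$$
The vector $(1,-t,(tr_2-r_1)/r_3)$ is normal to the last two. By (2),
$$
1+d(V,W)^2=(1+d(V)^2)(1+t^2),
$$
$$
1+d(V,W,Z)^2=(1+d(V)^2)\Big(1+t^2+\frac{(r_1-tr_2)^2}{r_3^2}\Big)\le(1+d(V,W)^2)\,\frac{1+G(t)}{1+t^2}.
$$
Since $t\le d(V,W)$, the monotonicity completes the proof. ∎

#### 4.2.2 Main proof of Theorem 2

Take $J$ from Lemma 3 under MUCR, and $J=1$ under MCR. Take $A$ from Lemma 2, and put
$$
K=\big\lceil18\eta^{-2}\{B+\log(1+d^2)\}\big\rceil.
$$
For large $n$ we have $\rho\in[\rho_0,1-\eta]$, so every group has at least $\eta m$ rows. The constant $\kappa$ will be taken small in terms of the preceding constants. The constant $\gamma$ is chosen last.

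*Total repair error.* Let $e_T(D)\le7A$ be the expectation of $\|\tilde z^D_T-z_T\|$ over the repair randomness. For any $\gamma_1>0$, we can choose $\gamma$ so that, with probability tending to one,
$$
\sum_{i\text{ not in the pilot part}}e_T(D_i)\le\gamma_1An\qquad\text{for all }T\in\mathcal T. \tag{9}
$$
Under MCR this follows from (3) once $2\gamma\le\gamma_1$, because $Q$ is the empirical law. Under MUCR these patterns are independent of the pilot data, and $Q\{e_T(D)>\sqrt\gamma A\}\le\sqrt\gamma$. The probability that more than $\gamma_1n/8$ rows have $e_T(D_i)>\sqrt\gamma A$ is at most $4^n\gamma^{\gamma_1n/16}$. For small $\gamma$, a union bound over $\mathcal T$ gives (9).

Let $\mathcal H^*$ be the cluster containing $T^*$. It is retained with probability tending to one. Under MUCR this is the law of large numbers. Under MCR, at most $\epsilon sn$ rows per class are not anchored. So the main part has at least $(1-2\eta-c-o(1))n$ anchored rows per class, and the random validation part has an anchored fraction of at least $1-c-\eta-o_P(1)$, where $1-c-\eta>\rho_0$.

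From now on, condition on the split, the pilot data and all training patterns. We may assume that (9) and the conclusions of Lemma 2 hold, and that $\mathcal H^*$ is retained.

*Coupling.* Fix a cluster, a set of non-pilot rows, and a list of at most $K$ features $Z_{T,k}$ with distinct indices $k$. Include $W$ if the rows are anchored. For any scores $f,\tilde f$,
$$
\mathbb E\big[\mathrm{TV}\{N(f(X),\eta^2),N(\tilde f(X),\eta^2)\}\mid Y\big]\le\|f-\tilde f\|/\eta. \tag{10}
$$
We can therefore couple the repaired and ideal feature vectors, independently across rows, so that the expected number of *corrupted* rows, where they differ, is at most $(K+J)A\gamma_1n/\eta$. A sum of independent indicators with mean $\mu$ reaches $b$ with probability at most $(e\mu/b)^b$. Given $\kappa$, choose $\gamma_1$ so small that
$$
\mathbb P(\text{more than }b\text{ corrupted rows})\le e^{-(B+1)n}. \tag{11}
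$$

*Two bounds for one group.* Consider stage $k$ for $\mathcal H^*$. Condition on the earlier stages, and fix $T$ and one group of $N$ rows. Let $S$ be as in (4) and $u$ as in Lemma 4, and note that $u\le B$. We claim that, for small $\kappa$ and large $n$,
$$
\mathbb Ee^S\le\exp(N\eta+9Nu/\eta), \tag{12}
$$
$$
\mathbb P\{S\ge\tfrac12(1-\eta)N(u-\eta)\}\to1. \tag{13}
$$

If at most $b$ rows are corrupted, one of the sets $I$ in (4) contains no corrupted row. Bound its contribution by the sum over all $I$ of the ideal ratios raised to the power $a=(1-\eta)N/2$. Otherwise use $S\le Bn$. Lemma 4 and (11) give
$$
\mathbb Ee^S\le\binom Nb\,2N\exp(N\eta/2+9Nu/\eta)+1.
$$
This proves (12) once $\kappa$ is so small that $b\le\eta N/2$ and $\log\binom Nb\le N\eta/4$.

For (13), the population second-moment matrix of $(R_1,Z)$ has trace bounded in terms of $(K,A)$ and determinant at least $\eta^{2K+2}$. It therefore lies in a fixed compact set of positive definite matrices. The logarithmic ratio of residual variances is a uniformly continuous function of this matrix near that set.

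By (3), both ideal and repaired rows have bounded eighth moments. So with probability tending to one, the fourth powers of their lengths sum to $O(N)$, and the empirical second-moment matrix of the ideal group is within $o(1)$ of the population matrix. Suppose also that at most $b$ rows are corrupted. For every $I$ in (4), the sum of repaired outer products over $I$ then differs from the sum of ideal outer products over the group in at most $3b$ terms. By the Cauchy–Schwarz inequality, the difference is $O(\sqrt{bN})$, with a constant that does not depend on $\kappa$ or $\gamma$. Taking $\kappa$ small proves (13).

*Summing over the stages.* Let $x_k(T),y_k(T)$ be the quantities (7) for $(V_{k-1},W,Z_{T,k})$, and put $u_k(T)=x_k(T)+y_k(T)$. The value of $u$ is $x_k(T)$ in the plain group and $u_k(T)$ in the anchored group. By symmetry of partial correlation,
$$
x_k(T_k)=\log\frac{\operatorname{res}(Y\mid V_{k-1})}{\operatorname{res}(Y\mid V_k)},\qquad y_k(T_k)=\log\frac{\operatorname{res}(W\mid V_{k-1},Y)}{\operatorname{res}(W\mid V_k,Y)}.
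$$
Both sums over $k$ telescope, so
$$
\sum_{k=1}^Ku_k(T_k)\le\log(1+d^2)+B\le K\eta^2/18. \tag{14}
$$

The two groups of a stage are independent and have $2m$ rows in total. Write $\mathbb E_{k-1}$ for expectation given the earlier stages. Averaging first over $T_k\sim\pi_k$ and then using (12), we obtain
$$
\mathbb E_{k-1}\big[\Lambda_ke^{-2m\eta-18mu_k(T_k)/\eta}\big]=\sum_T\pi_{k-1}(T)\,e^{-2m\eta-18mu_k(T)/\eta}\,\mathbb E_{k-1}e^{S_k(T)}\le1.
$$
Multiply over $k$ and apply Markov's inequality and (14). With probability at least $1-1/n$,
$$
\sum_k\log\Lambda_k\le\log n+3Km\eta\le4\eta n.
$$
Put $h=n^{-1}\log|\mathcal H^*|\le\tau+o(1)$. Since $\pi_K(T^*)\le1$, it follows that $\sum_kS_k(T^*)\le(h+4\eta)n$.

By (13), with probability tending to one, every stage satisfies
$$
S_k(T^*)\ge(1-\eta)m\{x_k(T^*)+\rho y_k(T^*)-2\eta\}.
$$
Hence, for a constant $C_1$ depending only on $\tau$, some stage $k$ has
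$$
x_k(T^*)+\rho y_k(T^*)\le h+C_1\eta. \tag{15}
$$

Since $W+Z_{T^*,k}=f_{T^*}(X)+\nu_0+\nu_k$, Lemma 2 gives
$$
\operatorname{res}(Y\mid V_{k-1},W,Z_{T^*,k})\le(1+d^2)^{-1}+3\eta^2.
$$
Let $o_\eta(1)$ denote quantities that depend only on $(\eta,\tau,c,\Delta)$ and vanish as $\eta\downarrow0$. By (2), (15) and Lemma 5,
$$
G_{h+C_1\eta,\rho}\big(d(V_{k-1},W)\big)\ge d^2-o_\eta(1).
$$
Now $d(V_K,W)\ge d(V_{k-1},W)$, and $t_\Delta(h,\rho)$ is uniformly continuous on compact sets. Therefore
$$
\Phi\big(-d(V_K,W)\big)\le\mathcal E(h,\rho)+o_\eta(1). \tag{16}
$$

*Validation.* Require also $b\le\eta n_0$, and condition on Step 3 for all clusters. Affine classifiers in $K+1$ variables have bounded VC dimension. Apply the Vapnik–Chervonenkis inequality to the ideal validation rows of each class, and use (11). For a given cluster, except with exponentially small probability in $n$, every affine classifier has repaired empirical error within $\eta$ of its ideal population error. There are $e^{o(n)}$ clusters, so this holds for all of them with probability tending to one.

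For a complete test point, (16) shows that the chosen rule has error at most $\mathcal E(h,\rho)+o_\eta(1)$. Under MUCR, Lemma 3 bounds this by $\mathcal L_1+o_\eta(1)$. Under MCR, $h\le\tau+\eta$ and $\rho=1-c-3\eta$ give the bound $\mathcal L_3+o_\eta(1)$.

For an incomplete test point, its pattern is independent of its label and ideal features. By (3) and (10), using repaired features changes the error by at most $(K+J)A\gamma/\eta$, which is at most $\eta$ for small $\gamma$. The error is thus at most
$$
\tfrac12-q_{\mathcal H^*}\{\tfrac12-\mathcal E(h,\rho)\}+o_\eta(1)\le\mathcal L_2+o_\eta(1),
$$
again by Lemma 3. ∎

### 4.3 Proof of Theorem 3

We use the prior underlying sparse superposition codes (Joseph and Barron, 2012). The passage from a divergence of order $o(n)$ to failure of prediction follows the area-theorem idea of Reeves et al. (2019). The symbols $m,k,W,Z$ are redefined in this section.

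#### 4.3.1 An auxiliary experiment

Fix $t,x,y\ge0$ and $\sigma>0$, and let $r_1,r_2,r_3\ge0$ be given by (8). Let $L=\lfloor p/s\rfloor$, let $m\le s$ satisfy $m\log L/n\to h>0$, and let $\rho_n\to\rho\in(0,1]$. Divide $\mathbb R^{mL}$ into $m$ blocks of length $L$. Let $v$ have one entry $m^{-1/2}$ at an independent uniform position in each block, and zeros elsewhere.

Given $v$, the rows $(Y,\iota,W',\Xi)$ are independent and generated by
$$
W=tY+g_1,\qquad Z=r_1Y-r_2g_1+r_3g_2,
$$
$$
\Xi=Zv+(I-vv^\top)g,\qquad W'=W+(1-\iota)\sigma g_3.
$$
Here $Y$ is a uniform sign, $\iota\sim\mathrm{Bernoulli}(\rho_n)$, and $g_1,g_2,g_3,g$ are standard normal, all independent. Let $P_N$ be the law of $N$ rows, averaged over $v$. Let $P^0$ be the law of one row with $\Xi$ replaced by an independent standard normal vector.

**Lemma 6.** *If $x+\rho y<h$, there is $\eta>0$ such that, for every sufficiently large fixed $\sigma$ and $N=\lceil2(1+\eta)n\rceil$,*
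$$
\mathrm{TV}(P_{N+1},P_N\otimes P^0)\to0.
$$

*Proof.* Given $O=(Y,\iota,W')$, the variable $Z$ is normal with some mean $U$ and variance $1-\varrho_\iota$, where
$$
1-\varrho_1=e^{-x-y},\qquad1-\varrho_0=r_3^2+\frac{r_2^2\sigma^2}{1+\sigma^2}\ \longrightarrow\ e^{-x}\quad(\sigma\to\infty).
$$
Since $\mathbb EZ^2=1$, we have $\mathbb E(U^2\mid\iota)=\varrho_\iota$. Define $\mathcal I(a)=-\frac12\mathbb E\log(1-a\varrho_\iota)$ for $a\in[0,1]$. By convexity, $\mathcal I(a)\le a\mathcal I(1)$. Also $2\mathcal I(1)\to x+\rho y$ as $n\to\infty$ and then $\sigma\to\infty$. So for small $\eta$ and large $\sigma$ and $n$, the number $N'=\lceil2(1+2\eta)n\rceil$ satisfies $N'\mathcal I(1)\le m\log L$.

Consider $N'$ rows generated from $v$. For $E\subset[m]$, retain $O$ and those coordinates of $\Xi$ in $\operatorname{supp}v$ that lie in the blocks $E$. Let $\ell_E$ be the log-likelihood ratio of these data against $P^0$. With $a=|E|/m$, the normalized sum of the retained coordinates is $N(\sqrt aU,1-a\varrho_\iota)$ given $O$. The orthogonal components are independent standard normals. Hence
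$$
\mathbb E\ell_E=N'\mathcal I(a)\le|E|\log L.
$$
Moreover, $\ell_E$ is a sum of $N'$ independent terms whose subexponential norms are bounded uniformly in $E$ and $n$.

Suppose $v'$ agrees with $v$ exactly on the blocks $E$. Condition on $v$, the variables $O$ and the coordinates of $\Xi$ in $\operatorname{supp}v$. All other coordinates are independent standard normals, so the full likelihood ratio of $v'$ has conditional expectation $e^{\ell_E}$. The prior mass of such $v'$ is at most $L^{-|E|}$. Writing $\mathcal D_j=\mathrm{KL}(P_j\|(P^0)^{\otimes j})$, Jensen's inequality gives
$$
\mathcal D_{N'}\le\mathbb E\log\sum_{E\subset[m]}L^{-|E|}e^{\ell_E}\le m\log2+\mathbb E\max_E(\ell_E-\mathbb E\ell_E).
$$
By Bernstein's inequality over the $2^m$ sets, the right side is $O(m+\sqrt{nm})=o(n)$.

Finally, $\mathcal D_{j+1}-\mathcal D_j=\mathrm{KL}(P_{j+1}\|P_j\otimes P^0)$. This is nondecreasing in $j$, as one sees by dropping the first row and using data processing. Thus $\mathcal D_{N+1}-\mathcal D_N\le\mathcal D_{N'}/(N'-N)\to0$, and Pinsker's inequality applies. ∎

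Under $P^0$, the vector $\Xi$ is independent of $(Y,\iota,W')$. So any rule that predicts the label of row $N+1$, from its other components and the first $N$ rows, has
$$
\text{error given }\{\iota=1\}\ \ge\ \Phi(-t)-o(1), \tag{17}
$$
$$
\text{overall error}\ \ge\ \rho\,\Phi(-t)+(1-\rho)\,\Phi\big(-t/\sqrt{1+\sigma^2}\big)-o(1). \tag{18}
$$

#### 4.3.2 Main proof of Theorem 3

*Choice of parameters.* Given $h>0$ and $\rho$, we have $t_\Delta(h,\rho)<d$. Take $t$ strictly between them, so that $t^2<d^2<G_{h,\rho}(t)$. Shrinking a maximizer in (1) toward the origin gives $x,y$ with
$$
x+\rho y<h,\qquad t^2+(r_1+tr_2)^2/r_3^2=d^2.
$$
The variables $W$ and $Z+r_2W=(r_1+tr_2)Y+r_3g_2$ are independent given $Y$. So $(W,Z)$ has Mahalanobis distance $\Delta$ between the classes. Its posterior log-odds is a nonzero multiple of $Z+\lambda W$ for some constant $\lambda$.

*Shares.* We spread $W$ over $k\ge2$ variables by a Gaussian form of additive secret sharing:
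$$
S_j=W/\sqrt k+\sigma\sqrt{k-1}\,(\zeta_j-\bar\zeta),\qquad j\in[k],
$$
where the $\zeta_j$ are new independent standard normals. Then $\sum_jS_j/\sqrt k=W$. On the other hand, for each $j$,
$$
\frac{\sqrt k}{k-1}\sum_{i\ne j}S_i=W-\sigma\sqrt{\frac k{k-1}}\,(\zeta_j-\bar\zeta),
$$
and the noise on the right has variance $\sigma^2$. The deviations of these $k-1$ shares from their average are independent of that noise and of $(Y,W,\Xi)$. Consequently, without knowing $v$ or $Y$, one can simulate all the shares from $W'$ when $\iota=1$, and any $k-1$ of them when $\iota=0$.

*MUCR with $c<\infty$.* Fix $\alpha\in[0,1)$, and put $k=\max\{2,\lceil\alpha s\rceil\}$ and $m=s-k$. Let $X$ consist of the shares, $\Xi$, and enough independent standard normals to reach dimension $p$.

Given $v$ and $Y$, the vector $X$ is an orthogonal transform of $(W,Z)$ together with independent centered normals of variance $1$ or $\sigma^2(k-1)$. Thus $\Sigma\succ0$ and its condition number is $O(k)$. The score $Z+\lambda W$ involves at most $k+m=s$ coordinates, so $\theta\in\mathcal G(s,\Delta)$.

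Let $\iota$ indicate that all shares are observed. Then $\rho_n=(1-\epsilon)^k\to e^{-c\alpha}$ and $h=(1-\alpha)\tau$. An incomplete row can be simulated from an auxiliary row by drawing its pattern conditionally on $\iota$. A complete test point can be simulated when $\iota=1$. With probability tending to one, the $N$ auxiliary rows contain $n$ rows of each class.

Hence (17) bounds $\mathcal R_1$ from below and (18) bounds $\mathcal R_2$ from below. Let $n\to\infty$, then $\sigma\to\infty$, then $t\downarrow t_\Delta(h,\rho)$. The supremum over $\alpha<1$ equals the maximum over $[0,1]$ by continuity. This gives $\mathcal L_1$ and $\mathcal L_2$.

*MCR with $c<1$.* Take $k=m=s$, so that $h=\tau$, and take $\rho_n=1-c$. For coordinate $i$ of block $j$, put
$$
X_{j,i}=\Xi_{j,i}+\lambda S_j,
$$
and fill the remaining coordinates with independent standard normals.

Given $v$, $Y$ and the shares, $\Xi$ has a nonsingular covariance matrix, so $\Sigma\succ0$. Also $v^\top X=Z+\lambda W$. The posterior log-odds given $\Xi$ and all the shares is therefore a function of $X$, and must equal the posterior log-odds given $X$. It follows that $\beta\propto v$ and $\theta\in\mathcal G(s,\Delta)$.

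In each class, delete block $j$ from $\lfloor\epsilon n\rfloor$ rows, using disjoint sets of rows for different $j$. This array is admissible and leaves $(1-c+o(1))n$ complete rows per class. A complete row can be simulated from an auxiliary row with $\iota=1$. A row lacking block $j$ does not involve $S_j$, so it can be simulated from any auxiliary row. With probability tending to one, the $N$ auxiliary rows suffice. Now (17), with $t\downarrow t_\Delta(\tau,1-c)$, gives $\mathcal L_3$.

*Remaining cases.* Each $\mathcal R_j$ is nondecreasing in $\epsilon$, because a classifier can delete further entries under MUCR, and the admissible MCR arrays are nested. For fixed $h>0$,
$$
G_{h,\rho}(0)\ge e^{h/(2\rho)}(e^{h/2}-1)\to\infty\qquad(\rho\downarrow0),
$$
so $\mathcal E(h,\rho)=1/2$ for small $\rho$. If $c=\infty$, apply the MUCR bound with $\alpha=1/2$ and a large finite $c$. If $c\ge1$, apply the MCR bound with $c$ slightly below one. ∎

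### 4.4 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Taking $x=0$ in (1) gives a lower bound for $G$. The Cauchy–Schwarz inequality and $x+y\le h/\rho$ give an upper bound:
$$
t^2e^{h/\rho}\le G_{h,\rho}(t)\le(1+t^2)e^{h/\rho}-1.
$$
Equality holds on the right when $\rho=1$. Under MCR, $h/\rho=\psi_3\tau$. Under MUCR, the largest value of $h/\rho$ is $\tau\max_\alpha(1-\alpha)e^{c\alpha}=\psi_1\tau$, attained at $\alpha=(1-1/c)_+$. For $c\le1$ the maximizer is $\alpha=0$, where $\rho=1$. The claims follow, using $-\log\Phi(-t)\sim t^2/2$ and $\psi_1>1$ for $c>1$. ∎

*Proof of Proposition 1.* The MUCR construction in Section 4.3.2 has condition number $O(s)$, which proves the first claim. For $\alpha=0$ its condition number is bounded, which gives the lower bound in the second claim.

Suppose $M_n=o(s)$. Let $\hat\mu_j$ be the average of the two class means of the observed pilot entries of variable $j$. Since $\log p=o(n)$ and $\delta_j^2/4\le d^2\Sigma_{jj}$, with probability tending to one $\|x_j-\hat\mu_j\|^2\le(2+d^2)\lambda_{\max}(\Sigma)$ for all $j$.

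Let $u$ be the slope of $f_T$, so that $|u|_2^2\le A^2/\lambda_{\min}(\Sigma)$ on the event of Lemma 2. Replacing $x_j$ by $\hat\mu_j$ for $j\in D$ changes $f_T$ in norm by at most $A\vartheta_D$, where
$$
\vartheta_D=\sqrt{(2+d^2)M_n}\;\frac{|u_D|_1}{|u|_2},\qquad\mathbb E\vartheta_D\le\epsilon\sqrt{(2+d^2)M_ns}\to0,
$$
with $\vartheta_D=0$ if $u=0$. Use this imputation when $\vartheta_D\le1$, and the zero score otherwise.

Then (3) holds for every fixed $\gamma$ and large $n$, with the single cluster $\mathcal T$ and $w=0$. Declare every row anchored, with $\tilde w^D=0$ and $q_{\mathcal T}=1$. Section 4.2.2 now applies with $h=\tau+o(1)$ and $\rho=1-\eta$, and gives the upper bound $\mathcal E(\tau,1)$ for both $\mathcal R_1$ and $\mathcal R_2$. ∎
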